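# A third-order converse for Petz recovery and the pretty-good measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a well-chosen code compensate for the suboptimality of the Petz decoder? We show that it cannot for several standard noise models at any fixed error in $(0,1)$. Our main result is a one-shot converse specific to this decoder. Its remainder depends on the Fisher information of the received state under weak dephasing and on the performance that survives complete dephasing.

For $n$ uses of a nontrivial qubit dephasing channel, the best Petz-decoded code transmits $\frac12\log_2n+O(1)$ fewer qubits than the best unrestricted code. The logarithmic term of the Petz yield, optimized over all encoders, is exactly zero. It is also zero for one-way distillation from maximally correlated states with a positive definite, nondiagonal coefficient matrix, and for the pretty-good measurement on every finite classical–quantum channel with full-rank outputs and positive capacity. For every full-rank bipartite state with positive coherent information, we obtain the same conclusion for the average over Haar-random subspaces. In all these settings, the known binary-testing achievability bounds determine the yield of their decoder up to a bounded number of bits.

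## 1 Introduction

### 1.1 Background and motivation

How much communication is lost by decoding with the Petz map? For a fixed code, its error is at most twice the optimal error [2]. With random codes it attains the coherent information and the associated Gaussian correction [3]. Its classical counterpart, posterior sampling, has the random-coding exponents of maximum-likelihood decoding [11]. Conditions for its exact optimality on a given code are known [14], and reweighted decoders can outperform it [12, 13]. These comparisons leave open what happens when the encoder is designed for the Petz decoder.

Can and Wilde [1], and independently Cheng [5], bounded the Petz error of a random subspace by a binary testing cost. This extended Cheng's bound for the pretty-good measurement [4]. Grootveld and Wilde [6] then determined the third-order term of quantum hypothesis testing, matching a converse of Cheng and Liu [7]. Together, these results give achievable yields of the form
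$$
nI+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-O(1). \tag{1.1}
$$
With an unrestricted decoder, an additional $\frac12\log_2n$ is achievable for the qubit dephasing channel [8] and for typical classical channels [9].

Can and Wilde show that, for commuting hypotheses, their error bound cannot supply this additional term [1, Appendix E.3]. They also point out that this says nothing about the decoder's actual performance. The loss could come from the trace inequality, from the random choice of code, or from the decoder. We ask whether *any* encoder allows the Petz decoder to recover it. A converse valid for all decoders cannot settle this question, since it must allow the term $\frac12\log_2n$.

### 1.2 Summary of results

Theorem 3.1 is a one-shot upper bound on the Petz fidelity of an arbitrary state. We use it to prove converses matching (1.1), at fixed $0<\varepsilon<1$, in the following settings.

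| Resource | Assumptions | Encoders | Result |
|---|---|---|---|
| Qudit dephasing channel | Nonuniform phase-error distribution with full support | All | Theorem 4.2 |
| Maximally correlated state | Positive definite, nondiagonal coefficient matrix | All one-way instruments | Theorem 4.3 |
| Bipartite state | Full rank, positive coherent information | Haar-subspace average | Theorem 4.4 |
| Classical–quantum channel | Finite alphabet, full-rank outputs, positive capacity | All | Theorem 5.1 |

The achievability statements are known, and our contribution is the converses. For example, consider qubit dephasing with error probability $0<p<1/2$. Let $m^*$ and $m_{\rm P}$ be the largest entanglement transmission dimensions with unrestricted and Petz decoding. Then
$$
\log_2m^*(n,\varepsilon)-\log_2m_{\rm P}(n,\varepsilon)=\tfrac12\log_2n+O(1). \tag{1.2}
$$
Both optimizations include degenerate and nonadditive codes. For $\varepsilon<1/2$, the same gap separates maximum-likelihood decoding from posterior sampling on every discrete memoryless channel with strictly positive entries and positive capacity. To our knowledge, this classical consequence is also new.

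A random stabilizer code suggests the mechanism. Maximum-likelihood decoding must beat the most likely competing error with the observed syndrome. Petz decoding competes with the sum over all such errors, which is larger by a factor of order $\sqrt n$. A structured code might try to move this accumulated weight away from the syndromes that matter. We rule this out using the fact that a slight increase in the noise changes the received state very little, whatever the encoder.

The proof uses the variational description of quasi-entropies [15, 16], a harmonic-mean quantity of the kind used in [7], and a spectral estimate on Hamming space in the spirit of [18]. The localization in Section 3.3 is modeled on the Caccioppoli inequality for elliptic equations.

### 1.3 Paper organization

Section 2 defines the tasks and collects the tools. Section 3 states and proves the one-shot converse. Sections 4 and 5 apply it to entanglement tasks and to classical communication. Section 6 concludes. Appendix A proves an operator estimate used in Section 3.

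## 2 Operational setting and tools

### 2.1 Notation

All spaces are finite dimensional, and logarithms have base two. We write $\|X\|$ for the operator norm and $\|X\|_2$ for the Hilbert–Schmidt norm. Inverses are taken on supports, and identity factors are often implicit. The symbols $D(\rho\|\sigma)$ and $V(\rho\|\sigma)$ denote the relative entropy and its variance, and $\Phi$ is the standard normal distribution function. Set
$$
I_{\rm c}=D(\rho_{AB}\|I_A\otimes\rho_B),\qquad V_{\rm c}=V(\rho_{AB}\|I_A\otimes\rho_B).
$$
The letters $c,C$ denote positive constants that may change between lines. They are universal in Section 3. Elsewhere they, and all $O(\cdot)$ terms, may depend on the fixed resource and on $\varepsilon$, but not on $n$ or the code.

### 2.2 Coding tasks

For a state $\tau_{LB}$ and a number $\mu>0$ with $\tau\le\mu I_L\otimes\tau_B$, define
$$
F_\mu(\tau)=\frac1\mu\operatorname{Tr}\big[\tau\,\tau_B^{-1/2}\tau\,\tau_B^{-1/2}\big]. \tag{2.1}
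$$
If $\dim L=m$, then $\mu=m$ is admissible. In that case $F_m(\tau)$ is the fidelity with the maximally entangled target after Bob applies the Petz decoder of $\tau$ [1, Lemmas 2.6 and 2.7].

*Entanglement generation and transmission.* Alice prepares a state on $L$ and the channel inputs, and Bob applies the Petz decoder of the joint output. For transmission, the input is obtained by encoding one share of a maximally entangled state. Our converse allows every input state, so it covers both tasks.

*One-way entanglement distillation.* Alice applies any instrument with output system $L$ to her share of $\rho_{AB}^{\otimes n}$ and sends the outcome $j$. Bob applies the Petz decoder of the conditional state $\tau^j$. The fidelity is $\sum_jp_jF_m(\tau^j)$.

In each task, $m_{\rm P}(n,\varepsilon)$ is the largest $m$ attainable with fidelity at least $1-\varepsilon$. The Petz map is Bob's entire operation. This restriction is necessary, since otherwise he could run an optimal decoder first.

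*Classical communication.* For output states $\varrho_1,\dots,\varrho_M$, take $\tau=M^{-1}\sum_l|l\rangle\langle l|\otimes\varrho_l$. Then $\mu=1$ is admissible, and $F_1(\tau)$ is the average success probability of the pretty-good measurement. We write $M_{\rm PG}(n,\varepsilon)$ for the largest code size with $F_1\ge1-\varepsilon$.

We use two known achievability results. First, for $0<\nu\le\varepsilon$, error at most $\varepsilon$ is attainable whenever
$$
\log m\le D_H^{\varepsilon-\nu}(\rho^{\otimes n}\|\sigma^{\otimes n})-\log(1/\nu), \tag{2.2}
$$
where $D_H$ is the hypothesis-testing relative entropy. With $(\rho,\sigma)=(\rho_{AB},I_A\otimes\rho_B)$, this holds for Petz distillation, on average over Haar-random subspaces [1, Theorem 3.1, its proof, and Corollary 4.1]. It also holds for Petz transmission when $\rho_{AB}$ is the channel's Choi state [1, Corollary 4.3]. With $(\rho,\sigma)=(\rho_{XB},\rho_X\otimes\rho_B)$ and $m$ the number of messages, it holds for the pretty-good measurement [4].

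Second, if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V(\rho\|\sigma)>0$, then
$$
D_H^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1), \tag{2.3}
$$
uniformly for $\varepsilon$ in compact subintervals of $(0,1)$ [6, Theorem 2.1]. Rescaling covers unnormalized $\sigma$. Taking $\nu=n^{-1/2}$ gives (1.1), and hence every lower bound on a yield stated below.

### 2.3 A soft threshold functional

Let $\rho,\sigma\ge0$ have eigenvalues $r_i,s_j$ and orthonormal eigenbases $|u_i\rangle,|v_j\rangle$. Define
$$
\Psi(\rho,\sigma)=\sum_{i,j:\,r_i>0}\frac{r_i^2}{r_i+s_j}|\langle u_i|v_j\rangle|^2 .
$$
Completing the square in each entry $\langle v_j|K|u_i\rangle$ gives
$$
\Psi(\rho,\sigma)=\max_K\mathcal F(K;\rho,\sigma),\qquad
\mathcal F(K;\rho,\sigma)=2\operatorname{Re}\operatorname{Tr}[K\rho]-\operatorname{Tr}[K\rho K^\dagger]-\operatorname{Tr}[K^\dagger\sigma K]. \tag{2.4}
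$$
For $\sigma>0$, the maximizer is $K=\int_0^\infty e^{-t\sigma}\rho e^{-t\rho}\,dt$, and every $K'$ satisfies
$$
\mathcal F(K;\rho,\sigma)-\mathcal F(K';\rho,\sigma)=\|(K-K')\rho^{1/2}\|_2^2+\|\sigma^{1/2}(K-K')\|_2^2. \tag{2.5}
$$
The functional $\Psi$ is homogeneous, additive over direct sums, and nonincreasing in $\sigma$. It cannot increase when a channel acts on both arguments, by (2.4) and the Schwarz inequality for the adjoint channel.

These properties pass to the average
$$
\mathsf S(\rho\|\sigma)=\int_0^\infty k(u)\,\Psi(\rho,\sigma/u)\,du,\qquad k(u)=\frac{3\sqrt3}{4\pi}\frac{u^{2/3}}{(1+u)^2},
$$
where $k$ is a probability density. Bounding $(1+u)^{-2}$ by $u^{-2}$ shows that
$$
\int_0^\infty k(u)\min\{1,ua\}\,du\le\min\{1,2a^{1/3}\}. \tag{2.6}
$$

For a state $\rho$ supported within $\operatorname{supp}\sigma$, let $Z$ be the Nussbaum–Szkoła variable [17]. It equals $\log(r_i/s_j)$ with probability $r_i|\langle u_i|v_j\rangle|^2$. Its mean and variance are $D(\rho\|\sigma)$ and $V(\rho\|\sigma)$, and tensor products give independent sums. By (2.6),
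$$
\mathsf S(\rho\|m\sigma)\le\mathbb E\,\varphi(Z-\log m),\qquad\varphi(t)=\min\{1,2^{1+t/3}\}. \tag{2.7}
$$
If $Z$ is a sum of $n$ independent, uniformly bounded variables and $\operatorname{Var}Z\ge cn$, then, uniformly in $R$,
$$
\mathbb E\,\varphi(Z-R)\le\Phi\!\left(\frac{\mathbb EZ-R}{\sqrt{\operatorname{Var}Z}}\right)+\frac C{\sqrt n}. \tag{2.8}
$$
Indeed, $\varphi$ is the distribution function of an integrable variable $T$, which we take independent of $Z$. The left side equals $\Pr\{Z\ge R+T\}$. Apply the Berry–Esseen theorem conditionally on $T$, and use that $\Phi$ is Lipschitz.

Finally, distinct states with equal supports have $V(\rho\|\sigma)>0$. They satisfy $\mathbb E2^{-Z}=1$, so a constant $Z$ would force $D(\rho\|\sigma)=0$.

### 2.4 Sensitivity to dephasing

Suppose that Bob holds $n$ sites of dimension $q\ge2$, with a fixed product basis $|z\rangle$. Let $\Delta_i$ completely dephase site $i$, and let $\mathsf Z_i$ be its clock unitary. Choose $U=\mathsf Z_i^a$ with $i\in\{1,\dots,n\}$ and $a\in\mathbb Z_q$ independent and uniform. Then $U$ and $U^\dagger$ have the same distribution, and
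$$
\mathcal L(X):=X-\frac1n\sum_i\Delta_i(X)=X-\mathbb E[UXU^\dagger].
$$

Write $X_{zz'}=\langle z|X|z'\rangle$, an operator on $L$, and let $|z-z'|$ denote Hamming distance. The map $\mathcal L$ multiplies this block by $|z-z'|/n$. Therefore
$$
\mathcal E(X):=\mathbb E\|[U,X]\|_2^2=\frac2n\sum_{z,z'}|z-z'|\,\|X_{zz'}\|_2^2 .
$$
For $0<\delta\le1/2$, write $z\sim z'$ if $|z-z'|<\delta n$. It follows that
$$
\|X\|_2^2\le\frac{\mathcal E(X)}{2\delta}+\sum_{z\sim z'}\|X_{zz'}\|_2^2. \tag{2.9}
$$
The number $v_\delta$ of strings $z'\sim z$ is at most $2^{n(h_2(\delta)+\delta\log q)}$, where $h_2$ is the binary entropy.

Define $\kappa(\tau)$ as the least constant such that
$$
|\operatorname{Tr}[O\mathcal L(\tau)]|\le\kappa(\tau)\sqrt{\operatorname{Tr}[\tau O^2]}\qquad\text{for all Hermitian }O, \tag{2.10}
$$
with $\kappa(\tau)=\infty$ if there is none. Its square is the symmetric-logarithmic-derivative Fisher information in the direction $\mathcal L(\tau)$ [23].

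The following estimate will bound $\kappa$. Let $\rho_i,\sigma_i$ be states with $\operatorname{supp}\sigma_i\subseteq\operatorname{supp}\rho_i$, and choose Hermitian $\Lambda_i$ with $\rho_i-\sigma_i=\frac12(\Lambda_i\rho_i+\rho_i\Lambda_i)$. Set $\varrho=\bigotimes_i\rho_i$, and let $\varrho^{(i)}$ have its $i$th factor replaced by $\sigma_i$. Since $\operatorname{Tr}[\rho_i\Lambda_i]=0$, the Cauchy–Schwarz inequality gives, for Hermitian $O$,
$$
\left|\operatorname{Tr}\Big[O\Big(\varrho-\frac1n\sum_i\varrho^{(i)}\Big)\Big]\right|\le\frac1n\Big(\sum_i\operatorname{Tr}[\rho_i\Lambda_i^2]\Big)^{1/2}\sqrt{\operatorname{Tr}[\varrho O^2]}. \tag{2.11}
$$

## 3 One-shot converse theorem and proof

**Theorem 3.1 (Converse for Petz decoding).** *Let $\tau_{LB}$ be a state with $B=(\mathbb C^q)^{\otimes n}$ and $\tau\le\mu I_L\otimes\tau_B$. Set*
$$
g(z)=\mu^{-1}\|\tau_{zz}\|,\qquad\omega=\sum_zg(z).
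$$
*For every state $Q_B$ diagonal in the product basis and every $0<\delta\le1/2$,*
$$
F_\mu(\tau)\le\mathsf S(\tau\|\mu I_L\otimes Q)+C\delta^{-3/2}\big(\kappa(\tau)+v_\delta\,\omega^{1/4}\big), \tag{3.1}
$$
*where $C$ is a universal constant.*

We always have $\omega\le1$. In the entanglement tasks, $\omega\le1/m$. In classical communication, $\omega$ is the optimal guessing probability after a measurement in the product basis.

For the proof, we may assume that $\kappa=\kappa(\tau)$ is finite and, by continuity, that $Q>0$. Write
$$
b=\tau_B,\qquad\xi=\mathcal L(\tau),\qquad\xi_B=\operatorname{Tr}_L\xi,\qquad\eta=\kappa+v_\delta\omega^{1/4}.
$$
For $0<\lambda\le1$ and $t>0$, define
$$
b_\lambda=b+\lambda Q,\qquad G_t=(b_\lambda+t)^{-1},\qquad w_t=\sqrt{\lambda Q}\,G_t,\qquad W_t=w_t^\dagger w_t .
$$
Every $U$ commutes with $Q$, so $\mathcal L(b_\lambda)=\xi_B$. For $0<\beta<1$, set
$$
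J_\beta(\lambda)=\int_0^\infty(\mu t)^{-\beta}\operatorname{Tr}[W_t\tau^{1+\beta}]\,dt .
$$
Let $c_\beta=\sin(\pi\beta)/\pi$. The representation $a^{-\beta}=c_\beta\int_0^\infty t^{-\beta}(a+t)^{-1}dt$ gives
$$
-\lambda\frac{\partial}{\partial\lambda}\operatorname{Tr}\big[\tau^{1+\beta}(\mu b_\lambda)^{-\beta}\big]=c_\beta J_\beta(\lambda). \tag{3.2}
$$
Thus $J_\beta$ measures the effect of adding the background $Q$ to Bob's marginal. We first reduce the theorem to a bound on $J_{1/3}$. We then bound $J_{1/2}$ uniformly in $\lambda$, and use that bound to show that $J_{1/3}$ decays as $\lambda\downarrow0$.

### 3.1 Adding a background to the marginal

**Lemma 3.2.** *We have*
$$
F_\mu(\tau)\le\mathsf S(\tau\|\mu I_L\otimes Q)+\int_0^1J_{1/3}(\lambda)\,\frac{d\lambda}\lambda .
$$

*Proof.* Put $F=F_\mu(\tau)$, $\sigma=\mu I_L\otimes Q$, and $N=(\tau^{1/2}(\mu b)^{-1/2}\tau^{1/2})^2$. Then $\operatorname{Tr}N=F$, and $N\le\tau$ because $\tau\le\mu b$. The function
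$$
f(\beta)=\operatorname{Tr}[N^\beta\tau^{1/2}(\mu b)^{-\beta}\tau^{1/2}]
$$
is a nonnegative combination of exponentials in $\beta$, so it is log-convex. It satisfies $f(1/2)=F$ and $f(1)\le F$. Hence $f(1/3)\ge F$.

The support of $\tau$ lies in $L\otimes\operatorname{supp}b$, and $Q$ lies between two positive multiples of the identity. Consequently, $\tau^{1/2}b_\lambda^{-1/3}\tau^{1/2}$ increases to $\tau^{1/2}b^{-1/3}\tau^{1/2}$ as $\lambda\downarrow0$. Split this limit into its value at $\lambda=1$ and a positive increment. Use $\mu b_1\ge\tau+\sigma$ on the first part, and $N^{1/3}\le\tau^{1/3}$ with (3.2) on the second. This gives
$$
F\le\operatorname{Tr}[N^{1/3}\tau^{1/2}(\tau+\sigma)^{-1/3}\tau^{1/2}]+c_{1/3}\int_0^1J_{1/3}(\lambda)\frac{d\lambda}\lambda. \tag{3.3}
$$

Set $A_t=\tau^{1/2}(\sigma+t)^{-1}\tau^{1/2}$. For every $u>0$, the tangent to $a\mapsto a/(1+a)$ at $a=1/u$ yields
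$$
\tau^{1/2}(\tau+\sigma+t)^{-1}\tau^{1/2}=\frac{A_t}{1+A_t}\le\frac{1+u^2A_t}{(1+u)^2}.
$$
Evaluate the first term of (3.3) in an eigenbasis of $N$, using the integral representation of the inverse cube root. For each eigenvalue $\nu_i>0$, substitute $t=u\nu_i$. That term is then at most
$$
c_{1/3}F\int_0^\infty\frac{u^{-1/3}\,du}{(1+u)^2}
+c_{1/3}\int_0^\infty\frac{u^{2/3}}{(1+u)^2}\sum_i\langle i|\tau^{1/2}\frac{u\nu_i}{\sigma+u\nu_i}\tau^{1/2}|i\rangle\,du .
$$
In terms of the spectral data $(s_j,|v_j\rangle)$ of $\sigma$, the sum equals
$$
\sum_j\langle v_j|\tau^{1/2}\frac{uN}{s_j+uN}\tau^{1/2}|v_j\rangle .
$$
By operator monotonicity and $N\le\tau$, it is at most $\Psi(\tau,\sigma/u)$. The first term of (3.3) is therefore at most $\frac13F+\frac23\mathsf S(\tau\|\sigma)$. Rearranging proves the lemma, since $\frac32c_{1/3}<1$. ∎

### 3.2 A uniform estimate

**Lemma 3.3.** *For $0<\lambda\le1$, we have $J_{1/2}(\lambda)\le C\eta/\delta$.*

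*Proof.* For $\theta>0$, set $y=\theta\mu b_\lambda$. Let $K_\theta$ maximize $\mathcal F(\,\cdot\,;\tau,y)$, and put $X_\theta=\sqrt{\theta\mu\lambda Q}\,K_\theta$. The spectral formula for $\Psi$ gives
$$
\operatorname{Tr}[\tau^{3/2}(\mu b_\lambda)^{-1/2}]=\frac1\pi\int_0^\infty\Psi(\tau,\theta\mu b_\lambda)\,\frac{d\theta}{\sqrt\theta}. \tag{3.4}
$$
The integrand is convex and differentiable in $\lambda$, so we may differentiate under the integral. Equations (2.4) and (3.2) give
$$
J_{1/2}(\lambda)=\int_0^\infty\|X_\theta\|_2^2\,\frac{d\theta}{\sqrt\theta}. \tag{3.5}
$$
We bound the two terms of (2.9) for $X=X_\theta$.

*The energy term.* Apply (2.5) with $K'=U^\dagger K_\theta U$, use $y\ge\theta\mu\lambda Q$, and average. Since $\mathcal F$ is linear in the pair formed by its last two arguments,
$$
\mathcal E(X_\theta)\le\mathcal F(K_\theta;\xi,\theta\mu\xi_B).
$$
Taking $O$ to be the projector onto $\ker\tau$ in (2.10) shows that $\mathbb E[U\tau U^\dagger]$, and hence $\xi$, is supported within $\operatorname{supp}\tau$. Thus $\tau+a\xi\ge0$ for small $a>0$. Using $K_\theta$ as a trial operator gives
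$$
\Psi(\tau+a\xi,\,y+a\theta\mu\xi_B)-\Psi(\tau,y)\ge a\,\mathcal E(X_\theta).
$$
Integrate using (3.4), divide by $a$, and let $a\downarrow0$:
$$
\frac1\pi\int_0^\infty\mathcal E(X_\theta)\frac{d\theta}{\sqrt\theta}\le\operatorname{Tr}[O_1\xi]-\operatorname{Tr}[O_2\xi_B]. \tag{3.6}
$$
The two terms on the right are the derivatives of the left side of (3.4) with respect to $\tau$ and $b_\lambda$.

In an eigenbasis of $\tau$, with eigenvalues $r_i$,
$$
(O_1)_{ij}=\frac{r_i^{3/2}-r_j^{3/2}}{r_i-r_j}\big((\mu b_\lambda)^{-1/2}\big)_{ij},
$$
where the quotient is the derivative when $r_i=r_j$. The quotient is at most $\frac32\max\{r_i,r_j\}^{1/2}$. Hence
$$
\operatorname{Tr}[\tau O_1^2]\le\tfrac92\operatorname{Tr}[\tau^2(\mu b_\lambda)^{-1}]\le\tfrac92 .
$$
The operator $O_2$ solves
$$
b_\lambda^{1/2}O_2+O_2b_\lambda^{1/2}=Y,\qquad Y=\mu^{-1/2}b_\lambda^{-1/2}\operatorname{Tr}_L[\tau^{3/2}]\,b_\lambda^{-1/2}.
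$$
In an eigenbasis of $b_\lambda$, this gives $\operatorname{Tr}[bO_2^2]\le\operatorname{Tr}[b_\lambda O_2^2]\le\|Y\|_2^2$. Using $\|\tau^{1/2}\|_2=1$, then $\tau\le\mu b_\lambda$, and then $b\le b_\lambda$, we find
$$
\|Y\|_2^2\le\mu^{-1/2}\|\tau^{1/2}b_\lambda^{-1/2}Yb_\lambda^{-1/2}\tau^{1/2}\|_2\le\|Yb_\lambda^{-1/2}\tau^{1/2}\|_2\le\|Y\|_2 .
$$
Here $\|Y\|_2$ is taken on $B$, and the two middle norms are taken on $LB$. Thus $\|Y\|_2\le1$. By (2.10), the right side of (3.6) is at most $4\kappa$.

*The nearby blocks.* Factor the maximizer as
$$
(K_\theta)_{zz'}=\int_0^\infty\big(\langle z|e^{-ty}\tau^{1/2}\big)\big(\tau^{1/2}e^{-t\tau}|z'\rangle\big)\,dt .
$$
The factors obey
$$
\|\langle z|e^{-ty}\tau^{1/2}\|_2^2\le\frac{\langle z|ye^{-2ty}|z\rangle}{\theta\mu},\qquad
\|\tau^{1/2}e^{-t\tau}|z'\rangle\|^2\le\min\{\mu g(z'),t^{-1}\}.
$$
For $\gamma\in\{1/4,3/4\}$, apply Cauchy–Schwarz with the weights $t^\gamma$ and $t^{-\gamma}$. The two resulting integrals are at most $C(\theta\mu)^{-1}\langle z|y^{-\gamma}|z\rangle$ and $C(\mu g(z'))^\gamma$. Since $y^{-\gamma}\le(\theta\mu\lambda Q)^{-\gamma}$,
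$$
\|(X_\theta)_{zz'}\|_2^2\le C\,(\lambda Q(z))^{1-\gamma}\big(g(z')/\theta\big)^\gamma .
$$
Hölder's inequality gives
$$
\sum_{z\sim z'}Q(z)^{1-\gamma}g(z')^\gamma\le v_\delta\,\omega^\gamma. \tag{3.7}
$$
The nearby blocks therefore contribute at most $Cv_\delta\omega^{1/4}\min\{\theta^{-1/4},\theta^{-3/4}\}$, which is integrable against $d\theta/\sqrt\theta$. Equations (2.9) and (3.5) complete the proof. ∎

### 3.3 Decay for a weak background

A uniform bound does not suffice in Lemma 3.2, because $\int_0^1d\lambda/\lambda$ diverges. We gain a power of $\lambda$ by applying (2.10) to observables that have small weight in $\tau$.

**Lemma 3.4.** *For $0<\lambda\le1$, we have $J_{1/3}(\lambda)\le C\delta^{-3/2}\eta\,\lambda^{1/6}$.*

*Proof.* Fix $\theta>0$. For each $t>0$, put
$$
s=\theta\mu t,\qquad R=(\tau+s)^{-1},\qquad\Theta=\tau R,\qquad h=\tau^2R,
$$
and define $A(\theta)=\int_0^\infty s\|w_t\Theta\|_2^2\,dt$. By Tonelli's theorem,
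$$
\int_0^\infty A(\theta)\,\theta^{\beta-1}d\theta=J_\beta(\lambda)\int_0^\infty\frac{u^\beta\,du}{(1+u)^2}. \tag{3.8}
$$
We will apply (2.9) to $w_t\Theta$. A prime on an operator denotes conjugation, $X'=U^\dagger XU$.

*The energy of the weight.* Set $W=\int_0^\infty W_t\,dt$. Since $\int_0^\infty G_tb_\lambda G_t\,dt=I$,
$$
0\le W\le I,\qquad\operatorname{Tr}[bW]\le\operatorname{Tr}[b_\lambda W]=\lambda. \tag{3.9}
$$
Hence $|\operatorname{Tr}[W\xi]|\le\kappa\sqrt\lambda$. Using $b\le G_t^{-1}$,
$$
\begin{aligned}
\|[U,w_t]b^{1/2}\|_2^2&\le\lambda\operatorname{Tr}[Q(G_t-G_t')G_t^{-1}(G_t-G_t')]\\
&=\lambda\operatorname{Tr}\big[Q\big(G_t-G_t'+G_t'(b_\lambda-b_\lambda')G_t'\big)\big]\\
&=\operatorname{Tr}[W_t(Ub_\lambda U^\dagger-b_\lambda)].
\end{aligned}
$$
The last step uses $[U,Q]=0$. It follows that
$$
e:=\int_0^\infty\mathbb E\|[U,w_t]b^{1/2}\|_2^2\,dt\le-\operatorname{Tr}[W\xi]\le\kappa\sqrt\lambda. \tag{3.10}
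$$

*The weighted energy of $\Theta$.* Let $Y=\tau'-\tau$. The resolvent identity and $R'\le s^{-1}I$ give
$$
(R'-R)^2=RY(R')^2YR\le s^{-1}RYR'YR=s^{-1}(R'-R+RYR).
$$
Since $\Theta=I-sR$ and $h=\tau-s+s^2R$, this becomes
$$
s(\Theta'-\Theta)^2\le h'-h-Y+s^2RYR .
$$
Take the trace against $W_t$, average, and integrate. Using $\mathbb EY=-\xi$ and the symmetry between $U$ and $U^\dagger$,
$$
\int_0^\infty s\,\mathbb E\|w_t[U,\Theta]\|_2^2\,dt\le\int_0^\infty\mathbb E\operatorname{Tr}[W_t(h'-h)]\,dt+\operatorname{Tr}[(W-O)\xi], \tag{3.11}
$$
where $O=\int_0^\infty s^2RW_tR\,dt$. Appendix A shows that $\operatorname{Tr}[\tau O^2]\le18\lambda$. The last term of (3.11) is therefore at most $C\kappa\sqrt\lambda$.

For the other term, the triangle inequality and $\operatorname{Tr}_Lh\le b$ give
$$
\operatorname{Tr}[W_th']^{1/2}\le\operatorname{Tr}[W_th]^{1/2}+\|[U^\dagger,w_t]b^{1/2}\|_2 .
$$
Also, $h\le s^{-1/2}\tau^{3/2}$, so $\int_0^\infty\operatorname{Tr}[W_th]\,dt\le\theta^{-1/2}J_{1/2}(\lambda)$. By Cauchy–Schwarz, the first term on the right of (3.11) is at most
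$$
2\big(e\,\theta^{-1/2}J_{1/2}(\lambda)\big)^{1/2}+e .
$$
Now use $[U,w_t\Theta]=[U,w_t]\Theta+w_t[U,\Theta]$. The first summand is controlled by (3.10), because $s\Theta^2\le\tau$. Together with Lemma 3.3, these bounds yield
$$
\int_0^\infty s\,\mathcal E(w_t\Theta)\,dt\le C\eta\,\delta^{-1/2}\big(\lambda^{1/2}+(\lambda/\theta)^{1/4}\big). \tag{3.12}
$$

*The nearby blocks.* We have $\Theta\le I$, $s\Theta\le\tau$, and $G_tbG_t\le G_t\le(\lambda Q+t)^{-1}$. Therefore
$$
s\|(w_t\Theta)_{zz'}\|_2^2\le s\|\langle z|w_t\Theta^{1/2}\|_2^2\,\|\Theta_{z'z'}\|\le\frac{\lambda Q(z)}{\lambda Q(z)+t}\left(\frac{g(z')}{\theta t}\right)^{1/4}.
$$
Integrating over $t$ and using (3.7) bounds their total contribution by $Cv_\delta\omega^{1/4}\lambda^{3/4}\theta^{-1/4}$. Thus (2.9) and (3.12) give
$$
A(\theta)\le C\eta\,\delta^{-3/2}\big(\lambda^{1/2}+(\lambda/\theta)^{1/4}\big).
$$

Finally, take $\beta=1/3$ in (3.8) and split the integral at $\theta=1/\lambda$. The last display bounds the lower part by $C\eta\delta^{-3/2}\lambda^{1/6}$. On the upper part, $\theta^{-2/3}\le\lambda^{1/6}\theta^{-1/2}$. Equation (3.8) with $\beta=1/2$ and Lemma 3.3 then give the same bound. ∎

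*Proof of Theorem 3.1.* Insert Lemma 3.4 into Lemma 3.2 and use $\int_0^1\lambda^{-5/6}d\lambda=6$. ∎

## 4 Third-order asymptotics for entanglement tasks

Throughout Sections 4 and 5, $0<\varepsilon<1$ is fixed.

### 4.1 Converses for every encoder

The following proposition applies whenever dephasing a site of Bob's system amounts to replacing one copy of the resource.

**Proposition 4.1.** *Let $\rho\ne\sigma$ be states with equal supports. Let $(\mathcal A_j)_j$ be an instrument from $n$ copies of their space to $L\otimes(\mathbb C^q)^{\otimes n}$, with $\dim L=m$, and write $\mathcal A_j(\rho^{\otimes n})=p_j\tau^j$. Suppose that dephasing any set of sites of $\mathcal A_j(\rho^{\otimes n})$ has the same effect as replacing the corresponding input copies by $\sigma$. If $\sum_jp_jF_m(\tau^j)\ge1-\varepsilon$, then*
$$
\log m\le nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\varepsilon)+O(1), \tag{4.1}
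$$
*where the remainder depends only on $\rho,\sigma,q,\varepsilon$.*

*Proof.* Write $D$ and $V$ for the two information quantities. Both are positive by Section 2.3. We may assume that $\log m\ge nD/2$. Choose a fixed $\delta$ with $v_\delta\le2^{nD/16}$. Since $\omega\le1/m$, we have $v_\delta\omega^{1/4}\le2^{-nD/16}$ for every outcome.

Given Hermitian $O_j$ with $\operatorname{Tr}[\tau^jO_j^2]\le1$, set $O=\sum_j\mathcal A_j^\dagger(O_j)$. The Schwarz inequality gives $\operatorname{Tr}[\rho^{\otimes n}O^2]\le1$. Apply (2.11) and optimize each $O_j$ separately to obtain
$$
\sum_jp_j\kappa(\tau^j)\le C/\sqrt n. \tag{4.2}
$$

Let $\Delta$ dephase all the sites, and take $Q^j=\Delta(\tau_B^j)$. Each diagonal block of $\tau^j$ is bounded by its trace times the identity, so $\Delta(\tau^j)\le I_L\otimes Q^j$. The properties of $\mathsf S$ imply
$$
\sum_jp_j\mathsf S(\tau^j\|mI_L\otimes Q^j)\le\sum_j\mathsf S\big(\mathcal A_j(\rho^{\otimes n})\,\|\,m\mathcal A_j(\sigma^{\otimes n})\big)\le\mathsf S(\rho^{\otimes n}\|m\sigma^{\otimes n}).
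$$
Theorem 3.1, (2.7), and (2.8) now give
$$
1-\varepsilon\le\Phi\!\left(\frac{nD-\log m}{\sqrt{nV}}\right)+\frac C{\sqrt n}.
$$
Since $\Phi^{-1}$ is Lipschitz near $\varepsilon$, this proves (4.1). ∎

**Theorem 4.2 (Dephasing channels).** *Let $p$ be a nonuniform distribution on $\mathbb Z_q$ with full support, and let $\mathcal N(X)=\sum_ap(a)\mathsf Z^aX\mathsf Z^{-a}$. Set $V=\operatorname{Var}_p[\log p(a)]$. For both entanglement generation and entanglement transmission,*
$$
\log m_{\rm P}(n,\varepsilon)=n\big(\log q-H(p)\big)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1).
$$

*Proof.* For an arbitrary input state $\psi$, let $\mathcal A$ take a classical string $a^n$ and prepare $\psi$ conjugated by $\bigotimes_i\mathsf Z^{a_i}$. The channel output is $\mathcal A(p^{\otimes n})$. Dephasing site $i$ replaces the $i$th copy of $p$ by the uniform distribution. Proposition 4.1 therefore gives the upper bound. The Choi state has $I_{\rm c}=\log q-H(p)$ and $V_{\rm c}=V$, so (2.2) and (2.3) give the lower bound. ∎

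For $q=2$, the unrestricted transmission yield has the same expansion with the additional term $\frac12\log n$ [8]. This proves (1.2).

**Theorem 4.3 (One-way distillation).** *Suppose that dephasing $B$ in some basis sends $\rho_{AB}$ to a different state $\sigma_{AB}$ with the same support. Then $\log m_{\rm P}(n,\varepsilon)$ obeys the upper bound (4.1). In particular, if $\rho_{AB}=\sum_{a,a'}c_{aa'}|aa\rangle\langle a'a'|$ with $(c_{aa'})$ positive definite and nondiagonal, then*
$$
\log m_{\rm P}(n,\varepsilon)=nI_{\rm c}+\sqrt{nV_{\rm c}}\,\Phi^{-1}(\varepsilon)+O(1).
$$

*Proof.* Alice's instrument commutes with dephasing on Bob's side, so Proposition 4.1 applies. For the maximally correlated state, both $\rho$ and $\sigma=\sum_ac_{aa}|aa\rangle\langle aa|$ have support $\operatorname{span}\{|aa\rangle\}$. The operator $I_A\otimes\rho_B$ preserves this subspace and agrees with $\sigma$ on it. Hence $D(\rho\|\sigma)=I_{\rm c}$ and $V(\rho\|\sigma)=V_{\rm c}$, and (2.2) and (2.3) match the converse. ∎

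The states $\rho$ and $\sigma$ in this theorem need not commute.

### 4.2 Haar-random subspaces

For a general state, the coherent information need not be the optimal distillation rate. We can still determine the yield of the ensemble used in [1].

Let $d=(\dim A)^n$ and $m\le d$. For a Haar-random isometry $\mathsf V\colon L\to A^n$, put
$$
\hat\tau=\frac dm\mathsf V^\dagger\rho^{\otimes n}\mathsf V,\qquad p=\operatorname{Tr}\hat\tau,\qquad\tau=\hat\tau/p .
$$
The mean fidelity of either subspace instrument in [1, Section 3.1] is $\mathbb E[pF_m(\tau)]$. Let $m_{\rm Haar}(n,\varepsilon)$ be the largest $m$ for which it is at least $1-\varepsilon$.

**Theorem 4.4 (Ensemble tightness).** *If $\rho_{AB}>0$ and $I_{\rm c}>0$, then*
$$
\log m_{\rm Haar}(n,\varepsilon)=nI_{\rm c}+\sqrt{nV_{\rm c}}\,\Phi^{-1}(\varepsilon)+O(1).
$$

*Proof.* Set $\varrho=\rho^{\otimes n}$ and $Q=\rho_B^{\otimes n}$, and let $Z$ be the Nussbaum–Szkoła variable of $(\varrho,I\otimes Q)$. Since $\mathbb E2^{-Z}=d$ and $\mathbb EZ>0$, we have $V_{\rm c}>0$. The lower bound follows from (2.2) and (2.3).

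For the converse, assume $\log m\ge nI_{\rm c}/2$, and dephase in an eigenbasis of $\rho_B$. The proof of (4.2) applies to the Haar instrument, and $v_\delta\omega^{1/4}$ is exponentially small for a suitable fixed $\delta$. Theorem 3.1 gives
$$
1-\varepsilon\le\mathbb E\,\mathsf S(\hat\tau\|pmQ)+C/\sqrt n. \tag{4.3}
$$

For $P=\mathsf V\mathsf V^\dagger$, the two-copy average is $\mathbb E[P\otimes P]=\alpha I+\beta\mathbb F$, where $\mathbb F$ is the swap and
$$
\alpha=\frac{m(dm-1)}{d(d^2-1)}\le\frac{m^2}{d^2},\qquad\beta=\frac{m(d-m)}{d(d^2-1)}\le\frac m{d^2};
$$
see [1, Section 3.3]. We have $\mathbb Ep=1$, and this formula gives $\operatorname{Var}p\le1/m$. It also gives, for every operator $T$ on $A^nB^n$,
$$
(d/m)^2\,\mathbb E\|\mathsf V^\dagger T\mathsf V\|_2^2\le\|T\|_2^2+m^{-1}\|\operatorname{Tr}_{A^n}T\|_2^2. \tag{4.4}
$$
By Chebyshev's inequality, the event $p<1/2$ contributes at most $2/m$ to (4.3). It remains to bound $\mathbb E\,\mathsf S(\hat\tau\|mQ/2)$.

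If $\hat\tau=XX^\dagger$ and $X=X_1+X_2$, then Cauchy–Schwarz in (2.4) gives, for $\nu>0$,
$$
\Psi(\hat\tau,\nu Q)\le\|X_1\|_2^2+\nu^{-1}\|Q^{-1/2}X_2X^\dagger\|_2^2. \tag{4.5}
$$
Write $Q=\sum_as_aP_a$ with distinct eigenvalues $s_a$. There are at most $(n+1)^q$ of them, where $q=\dim B$. Let $\Pi_a$ project onto the eigenvalues of $\varrho$ below $\nu s_a$, and choose
$$
X=\sqrt{d/m}\,\mathsf V^\dagger\varrho^{1/2},\qquad X_2=\sqrt{d/m}\,\mathsf V^\dagger\sum_aP_a\varrho^{1/2}\Pi_a .
$$
Then $\mathbb E\|X_1\|_2^2=\Pr\{2^Z\ge\nu\}$.

Apply (4.4) with $T=\sum_aP_aQ^{-1/2}\varrho\Pi_a$. We have $\|T\|_2^2=\mathbb E[2^Z\mathbf 1\{2^Z<\nu\}]$. The operators $N_a=\operatorname{Tr}_{A^n}[\varrho\Pi_a]$ satisfy $0\le N_a\le Q$, so
$$
\|\operatorname{Tr}_{A^n}T\|_2^2\le\sum_a\operatorname{Tr}[N_aQ^{-1}N_a]\le(n+1)^q .
$$
Since also $\mathbb E\Psi(\hat\tau,\nu Q)\le1$, (4.5) yields
$$
\mathbb E\,\Psi(\hat\tau,\nu Q)\le\mathbb E\min\{1,2^Z/\nu\}+\min\{1,(n+1)^q/(m\nu)\}.
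$$
Set $\nu=m/(2u)$ and integrate against $k$. By (2.6), the result is at most $\mathbb E\varphi(Z+1-\log m)$ plus an exponentially small term. Equations (4.3) and (2.8) finish the proof as in Proposition 4.1. ∎

## 5 Third-order asymptotics for the pretty-good measurement

Consider a channel $x\mapsto\rho_x$ with a finite alphabet, positive definite outputs, and capacity $\chi>0$. For an input distribution $P$, write $\rho_P=\sum_xP(x)\rho_x$, and let $I(P)$ be the Holevo information. There is a unique optimal output state $\sigma_*$, and $D(\rho_x\|\sigma_*)\le\chi$ for every $x$ [20]. We have
$$
\chi-I(P)=\sum_xP(x)\big(\chi-D(\rho_x\|\sigma_*)\big)+D(\rho_P\|\sigma_*). \tag{5.1}
$$
The optimal inputs thus form the polytope $\mathcal P_*$ on which the first sum vanishes and $\rho_P=\sigma_*$. Hoffman's error bound for linear systems [22] and Pinsker's inequality give
$$
\chi-I(P)\ge c\operatorname{dist}(P,\mathcal P_*)^2. \tag{5.2}
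$$
Set $V(P)=\sum_xP(x)V(\rho_x\|\sigma_*)$, which is positive on $\mathcal P_*$ by Section 2.3. Let $V_\varepsilon$ be its minimum over $\mathcal P_*$ if $\varepsilon\le1/2$, and its maximum otherwise.

**Theorem 5.1.** *For every classical–quantum channel with a finite alphabet, positive definite outputs, and positive capacity,*
$$
\log M_{\rm PG}(n,\varepsilon)=n\chi+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+O(1).
$$

Theorem 3.1 needs a dephasing that fixes the reference state and destroys information. Dephasing a classical channel in its output basis destroys none. We therefore group the outputs in pairs and dephase in a basis that diagonalizes their swap.

**Lemma 5.2 (Forgetting the order lowers the capacity).** *The channel*
$$
(x,x')\mapsto\bar\rho_{xx'}=\tfrac12(\rho_x\otimes\rho_{x'}+\rho_{x'}\otimes\rho_x)
$$
*has capacity $\bar\chi<2\chi$.*

*Proof.* By strict convexity, $D(\bar\rho_{xx'}\|\sigma_*^{\otimes2})\le2\chi$, and equality requires $\rho_x=\rho_{x'}$ and $D(\rho_x\|\sigma_*)=\chi$. As in (5.1), an input with Holevo information $2\chi$ would give a distribution $p$ on such letters with
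$$
\sum_xp_x\,\rho_x\otimes\rho_x=\sigma_*\otimes\sigma_* .
$$
A partial trace gives $\sum_xp_x\rho_x=\sigma_*$. The trace against the swap then gives $\sum_xp_x\|\rho_x-\sigma_*\|_2^2=0$. This contradicts $\chi>0$. Since the capacity is attained, $\bar\chi<2\chi$. ∎

*Proof of Theorem 5.1.* For the lower bound, apply (2.2) and (2.3) to an input in $\mathcal P_*$ attaining $V_\varepsilon$.

For the converse, we may take $n$ even, because appending a fixed letter to every codeword does not change the success probability. Put $\zeta=\Phi^{-1}(\varepsilon)$, and suppose that
$$
\log M\ge n\chi+\sqrt{nV_\varepsilon}\,\zeta+K. \tag{5.3}
$$
We show that, for a sufficiently large constant $K$, the success probability is below $1-\varepsilon$ for all large $n$. The other constants below do not depend on $K$.

*Splitting the code.* We use a net of output states, following [10]. Let $P_l$ be the type of codeword $l$, and let $\varrho_l$ be its output. Partition the single-letter Hermitian operators into cubes of side $n^{-1/2}$, indexed by lattice points $j$, with origin at $\sigma_*$. Subcode $j$ consists of the $M_j$ codewords for which $\rho_{P_l}$ lies in cube $j$. For each nonempty subcode, choose one of these average states and call it $\sigma_j$.

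With $S=\sum_l\varrho_l$, message $l$ is decoded correctly with probability $\operatorname{Tr}[(\varrho_l^{1/2}S^{-1/2}\varrho_l^{1/2})^2]$. This cannot decrease when $S$ is replaced by the sum over the subcode containing $l$. It therefore suffices to bound the average success probability of the subcodes' own pretty-good measurements, with weights $M_j/M$.

Fix $R\in(\bar\chi/2,\chi)$. There are polynomially many nonempty subcodes, so those with $M_j<2^{nR}$ have exponentially small total weight.

*Applying the one-shot converse.* For each remaining subcode, regard the output as $n/2$ sites, each consisting of two channel outputs. At every site, use a common eigenbasis of $\sigma_j\otimes\sigma_j$ and the swap. Apply Theorem 3.1 with $\mu=1$ and $Q=\sigma_j^{\otimes n}$.

The states $\rho_x\otimes\rho_{x'}$ are uniformly positive definite. The operators $\Lambda_i$ in (2.11) are therefore bounded independently of the basis. Applying (2.11) to each codeword, and using $(O_{ll})^2\le(O^2)_{ll}$, gives $\kappa\le C/\sqrt n$.

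The basis measurement has the same statistics on $\rho_x\otimes\rho_{x'}$ as on $\bar\rho_{xx'}$. Thus $\omega$ is the success probability of a decoder for $M_j$ messages over $n/2$ uses of the channel in Lemma 5.2. The rate is at least $2R>\bar\chi$, so the exponential strong converse [21] gives $\omega\le2^{-cn}$. For a small fixed $\delta$, the term $v_\delta\omega^{1/4}$ is exponentially small.

By (2.7), the success probability of the original code is consequently at most
$$
\frac1M\sum_l\mathbb E\,\varphi(Z_l-\log M_{j(l)})+\frac C{\sqrt n}, \tag{5.4}
$$
where $j(l)$ is the subcode containing $l$, and $Z_l$ is the Nussbaum–Szkoła variable of $(\varrho_l,\sigma_{j(l)}^{\otimes n})$.

*Evaluating the bound.* Fix $l$ and write $j=j(l)$. Let $P_l^*$ be a nearest point of $\mathcal P_*$ to $P_l$, and put $t_l=\sqrt n\operatorname{dist}(P_l,\mathcal P_*)$. Then $|j|\le C(1+t_l)$. All the states $\sigma_j$ are uniformly positive definite, so $D(\rho_{P_l}\|\sigma_j)=O(1/n)$. Equation (5.2) and smoothness of the variance give
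$$
\mathbb EZ_l\le n\chi-ct_l^2+C,\qquad\operatorname{Var}Z_l=nV(P_l^*)+O\big(\sqrt n(1+t_l)\big).
$$
Set $e_j=\max\{0,\log(M/M_j)-|j|\}$. Since $\max\{0,a\}\le2^a$,
$$
\sum_j\frac{M_j}Me_j\le\sum_j2^{-|j|}\le C. \tag{5.5}
$$
By (5.3),
$$
\mathbb EZ_l-\log M_j\le-\sqrt{nV_\varepsilon}\,\zeta-K-ct_l^2+C(1+t_l)+e_j. \tag{5.6}
$$
We claim that, for large fixed $K$ and all sufficiently large $n$,
$$
\mathbb E\,\varphi(Z_l-\log M_j)\le1-\varepsilon-\frac{cK}{\sqrt n}+\frac{C(1+e_j)}{\sqrt n}. \tag{5.7}
$$

Suppose first that $t_l\le n^{1/3}$. The standard deviation of $Z_l$ is $s_l=\sqrt{nV(P_l^*)}+O(1+t_l)$, which is of order $\sqrt n$. The definition of $V_\varepsilon$ ensures that $\sqrt{V_\varepsilon}\,\zeta\ge\sqrt{V(P_l^*)}\,\zeta$. The quadratic term in (5.6) absorbs the terms linear in $t_l$, so its right side is at most $-s_l\zeta-K+C+e_j$. Equation (2.8) gives (5.7).

Suppose next that $t_l>n^{1/3}$. If $e_j\le\sqrt n$, the right side of (5.6) is at most $-cn^{2/3}$. Chebyshev's inequality then makes the left side of (5.7) uniformly $o(1)$. If $e_j>\sqrt n$, then (5.7) is trivial for $C\ge1$.

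Averaging (5.7) with (5.5) bounds (5.4) by $1-\varepsilon-(cK-C)/\sqrt n$. This is below $1-\varepsilon$ when $K$ is large enough. ∎

For a classical channel, the pretty-good measurement is posterior sampling. If all transition probabilities are positive, $\chi>0$, and $\varepsilon<1/2$, the unrestricted optimum is
$$
n\chi+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1)
$$
by [9, 10]. Theorem 5.1 shows that posterior sampling loses $\frac12\log n+O(1)$ bits even with its best codebook.

## 6 Conclusion

### 6.1 Summary

For the dephasing channels, maximally correlated states, and full-rank classical–quantum channels treated here, no encoder gives the Petz decoder a positive logarithmic term. In these settings, the binary-testing analyses of [1, 4, 5] and their random codes lose only a bounded number of bits for that decoder. Wherever an unrestricted decoder attains $\frac12\log n$ in these settings, the whole difference is due to the decoder.

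The converses also cover rotated Petz maps and their averages, including the logarithmic-derivative decoder of [5] with tilting parameter $\alpha=1$. A rotation conjugates one copy of $\tau$ in (2.1) by a unitary commuting with $\tau_B$. By Cauchy–Schwarz, this cannot increase the fidelity; see also [19].

### 6.2 Future directions

The support assumptions ensure that the Fisher information is finite. Our theorems do not decide the question for maximally correlated states with a singular coefficient matrix, or for classical channels with zero entries, such as the Z-channel. We have also not determined the bounded remainder, in which structured codes might still improve on random ones.

## AI assistance

This manuscript was written by an AI system. Its proofs have not been externally refereed or formally verified.

## References

[1] M. Can and M. M. Wilde, One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing, arXiv:2610.31501 (2026).

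[2] H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. 43, 2097 (2002).

[3] S. Beigi, N. Datta, and F. Leditzky, Decoding quantum information via the Petz recovery map, J. Math. Phys. 57, 082203 (2016).

[4] H.-C. Cheng, Simple and tighter derivation of achievability for classical communication over quantum channels, PRX Quantum 4, 040330 (2023).

[5] H.-C. Cheng, Quantum communication: a discrimination approach, arXiv:2610.40358 (2026).

[6] A. Grootveld and M. M. Wilde, Attaining the limits of quantum hypothesis testing: Optimal errors up to constant factors, arXiv:2612.22836 (2026).

[7] H.-C. Cheng and P.-C. Liu, Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics, arXiv:2606.06246 (2026).

[8] M. Tomamichel, M. Berta, and J. M. Renes, Quantum coding with finite resources, Nat. Commun. 7, 11419 (2016).

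[9] Y. Polyanskiy, *Channel Coding: Non-Asymptotic Fundamental Limits*, Ph.D. thesis, Princeton University (2010).

[10] M. Tomamichel and V. Y. F. Tan, A tight upper bound for the third-order asymptotics for most discrete memoryless channels, IEEE Trans. Inf. Theory 59, 7041 (2013).

[11] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, The likelihood decoder: Error exponents and mismatch, Proc. IEEE ISIT (2015).

[12] J. Tyson, Two-sided bounds on minimum-error quantum measurement, on the reversibility of quantum dynamics, and on maximum overlap using directional iterates, J. Math. Phys. 51, 092204 (2010).

[13] B. Li, G. Zheng, and L. Jiang, Advancing the theory of pretty good quantum operations, arXiv:2611.31207 (2026).

[14] B. Li, Z. Wang, G. Zheng, Y. Wong, and L. Jiang, Optimality condition for the Petz map, Phys. Rev. Lett. 134, 200602 (2025).

[15] H. Kosaki, Relative entropy of states: a variational expression, J. Operator Theory 16, 335 (1986).

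[16] D. Petz, Quasi-entropies for finite quantum systems, Rep. Math. Phys. 23, 57 (1986).

[17] M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, Ann. Statist. 37, 1040 (2009).

[18] J. Friedman and J.-P. Tillich, Generalized Alon–Boppana theorems and error-correcting codes, SIAM J. Discrete Math. 19, 700 (2005).

[19] L. Burri, Entanglement fidelity of Petz decoder for one-shot entanglement transmission, preprint (2025).

[20] B. Schumacher and M. D. Westmoreland, Optimal signal ensembles, Phys. Rev. A 63, 022308 (2001).

[21] T. Ogawa and H. Nagaoka, Strong converse to the quantum channel coding theorem, IEEE Trans. Inf. Theory 45, 2486 (1999).

[22] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. 49, 263 (1952).

[23] S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. 72, 3439 (1994).

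## Appendix A: The second moment of the localized observable

We prove that $O=\int_0^\infty s^2RW_tR\,dt$, defined after (3.11), satisfies $\operatorname{Tr}[\tau O^2]\le18\lambda$.

Work in an eigenbasis of $\tau$, with eigenvalues $r_i$. Fix $i$ with $r_i>0$, and put $p=s/(r_i+s)$, a function of $t$. For $r_j\le r_i$, a geometric series gives
$$
\frac{s^2}{(r_i+s)(r_j+s)}=\sum_{\ell=0}^\infty\left(1-\frac{r_j}{r_i}\right)^\ell p^2(1-p)^\ell .
$$
Define $M_{i\ell}=\int_0^\infty p^2(1-p)^\ell W_t\,dt$. Then
$$
|O_{ij}|\le\sum_{\ell=0}^\infty|\langle i|M_{i\ell}|j\rangle|\qquad\text{whenever }r_j\le r_i .
$$
On $[0,1]$ we have $p^2(1-p)^\ell\le a_\ell:=4/(\ell+2)^2$. By (3.9), $0\le M_{i\ell}\le a_\ell W\le a_\ell I$, and hence
$$
\langle i|M_{i\ell}^2|i\rangle\le a_\ell\langle i|M_{i\ell}|i\rangle\le a_\ell^2\langle i|W|i\rangle .
$$
Since $\sum_\ell a_\ell<3$, Minkowski's inequality gives
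$$
\sum_{j:\,r_j\le r_i}|O_{ij}|^2\le9\langle i|W|i\rangle .
$$
Finally, $O$ is Hermitian, so
$$
\operatorname{Tr}[\tau O^2]=\sum_{i,j}r_i|O_{ij}|^2\le2\sum_{i,j:\,r_j\le r_i}r_i|O_{ij}|^2\le18\operatorname{Tr}[bW]\le18\lambda .\qquad∎
$$
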